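# The number of faces of integer hulls in fixed dimension, Barvinok's formula and Gomory relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega_I$ be the convex hull of the integer solutions of $Ax\le b$, where $A\in\mathbf Z^{m\times n}$ has entries of absolute value at most $2^L$. We prove that when $n$ and $m$ are fixed, $\Omega_I$ has $O(L^{n-1})$ faces of all dimensions, whatever $b$. The exponent is optimal. It was known for vertices, whereas the known exponent for facets was $(n-1)\lfloor n/2\rfloor$. When only $n$ is fixed, the bound is multiplied by $m^{n^2/4+O(n)}$, and we show that the term $n^2/4$ cannot be lowered. In particular, a Gomory relaxation with a fixed number $p$ of nonbasic variables and a group of order $\Delta\ge2$ is a linear program with $O(\log^{p-1}\Delta)$ inequalities in those variables.

Keywords: Integer programming; integer hull; corner polyhedra; generating functions.

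## 1 Introduction

Given $A\in\mathbf Z^{m\times n}$ and $b\in\mathbf Q^m$, with $n\ge 2$, let

$$\Omega:=\{x\in\mathbf R^n\,|\,Ax\le b\},\qquad \Omega_I:=\operatorname{conv}(\Omega\cap\mathbf Z^n).$$

The *integer hull* $\Omega_I$ turns the integer program

$$p^*(c):=\max\{c'x\,|\,x\in\Omega\cap\mathbf Z^n\} \tag{1.1}$$

into a linear program, for all $c\in\mathbf R^n$ at once. Another object that does not depend on $c$ is Barvinok's formula [4, 5]

$$\sum_{x\in\Omega\cap\mathbf Z^n}z^x=\sum_{i\in I}\epsilon_i\frac{z^{a_i}}{\prod_{k=1}^n(1-z^{b_{ik}})},\qquad\epsilon_i=\pm1. \tag{1.2}$$

Lasserre [15] showed that if $p^*(c)$ is finite and no $c'b_{ik}$ vanishes, then

$$\rho^*(c):=\max_{i\in I}\Big(c'a_i-\sum_{k=1}^n\max(0,c'b_{ik})\Big)\ \ge\ p^*(c), \tag{1.3}$$

with equality unless the leading terms cancel. He applied this to Gomory relaxations. One is thus led to ask how complicated the function $p^*$ is after all cancellations. Its domains of linearity form the normal fan of $\Omega_I$, so the question is how many faces $\Omega_I$ has.

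Fix $n$, put $\nu:=\lfloor n/2\rfloor$, and let the data be integers of absolute value at most $2^L$. For *vertices* the answer is classical. After work of Shevchenko and of Hayes and Larman [13], Cook, Hartmann, Kannan and McDiarmid [7] obtained the bound $O(m^nL^{n-1})$. Chirkov improved it to $O(m^\nu L^{n-1})$, which even holds for arbitrary $b$; see Zolotykh's survey [19]. Bárány, Howe and Lovász [3] showed that the exponent $n-1$ is optimal.

For *facets*, that is, for the inequalities needed to write (1.1) as a linear program, the vertex bound and the Upper Bound Theorem give

$$O\big(m^{\nu^2}L^{(n-1)\nu}\big). \tag{1.4}$$

Whether (1.4) is attained is recorded as an open problem in [19, Section 4]. Recently Chirkov, Veselov, Gribanov, Malyshev and Zolotykh [6] bounded the number of edges of a Gomory corner polyhedron. They proposed to extend such bounds to faces of higher dimension and to general integer hulls.

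The contributions of this paper, all for fixed $n$, are as follows.

- For polytopes we replace (1.4) by $O(m^{\nu^2}L^{n-1})$, a bound on the number of all faces and even of all chains of faces. With an extra factor $m^\nu$ it holds for all polyhedra and all $b$. Thus (1.4) is not attained for any $n\ge4$ (Theorem 3.1).

- The exponent of $L$ is optimal for faces of every dimension below $n$. The exponent of $m$ is optimal up to $O(n\log n)$: there are polytopes with $L=O(\log m)$ whose integer hull has $m^{n^2/4-O(n\log n)}$ facets (Theorem 4.1).

- We obtain the worst-case order of the number of faces of a corner polyhedron. For a polytope with full-dimensional integer hull, we also bound the number of cones to be decomposed in order to get a formula (1.2) for which (1.3) is always an equality (Section 5).

The proof starts from the dyadic boxes in slack coordinates of [7, 13]. Each flag of $\Omega_I$ is determined by a few integer points in one of $O(L^{n-1})$ boxes. The difficulty is that a box may contain many integer points, say $2^S$. Such boxes come in groups of about $S^{n-1}$, and we show that a whole group carries only $O(S^{n-1})$ flags. The reason is that the lattice then splits into a sublattice and a quotient. Each of the two is described up to its own scale, and this saves one parameter. We also use Lenstra's recursion on thin directions [16], with a varying right-hand side as in parametric integer programming [9].

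## 2 Notation and preliminaries

### 2.1 Notation and definitions

Logarithms are to base 2, and $L\ge1$. Faces are nonempty, and a polyhedron is a face of itself. We write $\chi(K)$ for the number of chains of faces of a polyhedron $K\subset\mathbf R^n$. A *flag* is a maximal chain, so $\chi(K)$ is at most $2^{n+1}$ times the number of flags. If $K'\subset K$ and $F$ is a face of $K$, then $F\cap K'$ is empty or a face of $K'$.

Fix a linear function that takes distinct values at distinct rational points. For a face $F$ of a rational polytope $K$, let $v(F)$ be the vertex of $F$ that minimizes it. We use the following standard properties of the associated *pulling triangulation* of $K$ (see [8, 18]).

- The vertex set of each simplex is $\{v(F)\}$, with $F$ running over some chain.
- The induced triangulation of the boundary of $K$ is isomorphic to the boundary complex of a simplicial polytope.
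- Each flag of $K$ is determined by a maximal simplex of this boundary complex and an ordering of its vertices.

By the Upper Bound Theorem and polarity, it follows that a polytope with $m$ inequalities has $O(m^\nu)$ flags, and a triangulation with $O(m^\nu)$ simplices.

Given a norm and a rational subspace $U\ne0$ of $\mathbf R^r$, the *minima of $U$* are the successive minima of the lattice $U\cap\mathbf Z^r$. Suppose that $U'\subset U$ is spanned by integer vectors of norm at most $\alpha$, and that all integer vectors of $U\setminus U'$ have norm at least $\beta\ge2r\alpha$. Rounding coefficients shows that every integer $v\in U\setminus U'$ is congruent modulo $U'$ to an integer vector $\tilde v$ with $\|\tilde v\|\le\operatorname{dist}(v,U')+r\alpha$. Hence

$$\operatorname{dist}(v,U')\ \ge\ \|\tilde v\|/2\ \ge\ \beta/2. \tag{2.1}$$

In Sections 2.2, 3.1 and 3.2, the constants in $O(\cdot)$ depend only on the dimension and on the number $M_0$ of inequalities. Elsewhere they depend only on the dimension.

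### 2.2 The size of a set of integer points

For a finite nonempty subset $Y$ of a lattice, let $\langle Y-Y\rangle$ be the group generated by the differences of points of $Y$, and put

$$\operatorname{size}(Y):=\log\big|\langle Y-Y\rangle\cap\operatorname{conv}(Y-Y)\big|.$$

The size is monotone under inclusion and invariant under affine isomorphisms, and $|Y|\le2^{\operatorname{size}(Y)}$. For $Y\subset\mathbf Z^N$ and a rational subspace $W$, the *size of $Y$ modulo $W$* is the size of its image in $\mathbf R^N/W$.

**Lemma 2.1.** *Let $Y\subset\mathbf Z^N$ be finite, $y_0\in Y$ and $S\ge1$.*

(a) *If $\operatorname{size}(Y)\le S$, there are affine coordinates in which $y_0+\langle Y-Y\rangle=\mathbf Z^r$ and $Y\subset[-T,T]^r$, for an integer $T=2^{O(S)}$.*

(b) *If $\operatorname{size}(Y)\le S$ and $\varphi$ is an affine function, then $Y$ splits into $O(1)$ parts on each of which $\varphi$ has constant sign (possibly zero) and varies by a factor at most $2^{O(S)}$.*

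(c) *Let $W'\subset W$ be rational subspaces, and let $Y$ have size at most $S$ modulo $W$. Suppose that, for some norm on $\mathbf R^N/W'$, the image of $Y$ has diameter at most $2^S$ and all integer vectors of $W\setminus W'$ have norm at least $2^{-S}$. Then $Y$ has size $O(S)$ modulo $W'$.*

*Proof.* (a) Use the norm with unit ball $\operatorname{conv}(Y-Y)$. Take a basis $g_1,\dots,g_r$ of $\langle Y-Y\rangle$ that is reduced for an ellipsoid approximating this ball. Then $|k_i|\,\|g_i\|=O(\|\sum_jk_jg_j\|)$ for all $k\in\mathbf Z^r$. So the $i$-th coordinate of $y-y_0$ is $O(1/\|g_i\|)$ for $y\in Y$. Counting the multiples of $g_i$ in the unit ball gives $1/\|g_i\|\le2^S$.

(b) By (a) and Cramer's rule, any $r+2$ points of $Y$ satisfy a nontrivial affine dependence with integer coefficients bounded by some $D=2^{O(S)}$. Their values under $\varphi$ satisfy it too. So $|\varphi|$ cannot take $r+2$ nonzero values, each more than $(r+2)D$ times the next. Group the values greedily, starting from the largest, and then separate the signs.

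(c) The points counted by the size modulo $W'$ have at most $2^S$ images modulo $W$. Those with the same image are $2^{-S}$-separated and lie in a ball of radius $2^S$. By comparing volumes there are $2^{O(S)}$ of them. $\square$

**Lemma 2.2.** *Let $P_0\subset\mathbf R^N$ be a rational polyhedron with $M_0$ inequalities, and let $Y\subset P_0\cap\mathbf Z^N$ have size at most $S$, where $S\ge1$. In the coordinates of Lemma 2.1(a) there are a polytope*

$$P=\{x\in\mathbf R^r\,|\,\sigma_i(x)\ge0,\ i=1,\dots,M\},\qquad M=M_0+2r, \tag{2.2}$$

*and a number $H=2^{O(S)}$ with the following properties. The integer points of $P$ include $Y$ and belong to $P_0$. The $\sigma_i$ are affine, with integer coefficients bounded by $H$. Moreover $\sigma_i\le H$ on $P$, and $\sigma_i\ge1$ on $P\cap\mathbf Z^r$.*

*Proof.* By a theorem of Frank and Tardos [10], every rational affine function has the same signs on $\mathbf Z^r\cap[-T,T]^r$ as one with integer coefficients bounded by $(2T)^{O(1)}$. Replace the inequalities of $P_0$ accordingly, and add the inequalities $T\pm x_j\ge0$. Then replace each inequality $\sigma\ge0$ by $2\sigma+1\ge0$. $\square$

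We call (2.2) a *normal form*, and write $\ell_i$ for the linear part of $\sigma_i$.

## 3 Counting the faces of the integer hull

**Theorem 3.1.** *Fix $n\ge2$, and let $\Omega=\{x\in\mathbf R^n\,|\,Ax\le b\}$ with $A\in\mathbf Z^{m\times n}$, $b\in\mathbf Q^m$.*

(a) *If $\Omega$ is contained in a cube of side $2^L$, then $\chi(\Omega_I)=O(m^{\nu^2}L^{n-1})$.*

(b) *If the entries of $A$ are at most $2^L$ in absolute value, then $\chi(\Omega_I)=O(m^{\nu^2+\nu}L^{n-1})$. Here $b$ is arbitrary and $\Omega$ may be unbounded.*

A polytope with integer data bounded by $2^L$ lies in a cube of side $2^{O(L)}$, so (a) applies to it. In the proof it is convenient to minimize rather than maximize.

### 3.1 Optimal points in a family of fibres

Let $P$ be a normal form, $x\in P\cap\mathbf Z^r$, $U\ne0$ a rational subspace, and $c$ a linear form on $U$. We call $P\cap(x+U)$ the *fibre* of $x$. A *basis* is a set $B$ of indices such that the $\ell_i|_U$, $i\in B$, form a basis of the dual of $U$. Let $z_B(x)$ be the point of $x+U$ where $\sigma_i=0$ for all $i\in B$.

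Choose an optimal basis $B$ for minimizing $c(z-x)$ over the fibre. Thus $z_B(x)\in P$, and

$$c=\sum_iu_i\ell_i\ \text{ on }U,\qquad u\ge0,\qquad u_i=0\ \text{ for }i\notin B. \tag{3.1}$$

For fixed $U$ and $B$, the vector $u$ is a linear function of $c$. Put

$$\gamma:=\sum_iu_i\sigma_i(x),\qquad\beta_i:=\min(H,\gamma/u_i),$$

with $\beta_i:=H$ if $u_i=0$. Let $Z$ be the set of points of the fibre where $\sigma_i\le\beta_i$ for all $i$. It contains every point $z$ of the fibre with $c(z-x)\le0$. Finally put

$$e_i:=\max_Z\sigma_i\in[1,H],\qquad\|v\|_{x,U}:=\max_i|\ell_i(v)|/e_i. \tag{3.2}$$

This is a norm on $\mathbf R^r$, because $P$ is bounded.

**Lemma 3.2.** *Suppose that $x$ is the only minimizer of $c(z-x)$ over the points $z\in P$ of $x+2(U\cap\mathbf Z^r)$. Then the last minimum $\lambda$ of $U$ for the norm (3.2) is at least $\kappa:=1/(2(r+2)M^2)$.*

*Proof.* Averaging $M$ maximizers gives $p\in Z$ with $\sigma_i(p)\ge e_i/M$ for all $i$. Let $\tilde p:=z_B(x)+(p-z_B(x))/(2M)$. Since $u_ie_i\le\gamma$, we have

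$$\sigma_i(\tilde p)\ge e_i/(2M^2),\qquad\sum_iu_i\sigma_i(\tilde p)\le\gamma/2.$$

So every $z\in x+U$ within distance $1/(2M^2)$ of $\tilde p$ lies in $P$ and satisfies $\sum_iu_i\sigma_i(z)\le\gamma$, that is, $c(z-x)\le0$. This ball therefore contains at most one point of $x+2(U\cap\mathbf Z^r)$. But there is such a point within distance $r\lambda$ of $\tilde p$, and a second one within distance $(r+2)\lambda$. $\square$

The next proposition is the main tool. Its bound depends on the dimension of the space of objectives, while the number of variables affects only the constant.

**Proposition 3.3.** *Let $P_0\subset\mathbf R^N$ be a rational polyhedron with $M_0$ inequalities, $W$ a rational subspace, and $C$ a vector space of linear forms on $W$ of dimension at most $d$, where $1\le d\le N$. Let $Y\subset P_0\cap\mathbf Z^N$ be finite. Suppose that each $x\in Y$ is, for some $c_x\in C$, the only minimizer of $c_x(z-x)$ over the integer points $z$ of $P_0\cap(x+W)$.*

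*If $Y$ has size at most $S$, and size at most $s$ modulo $W$, with $1\le s\le S$, then $Y$ splits into at most $(S/s)^{d-1/2}$ parts of size $O(s)$.*

*Proof.* We find a constant $R_0$ with the following property. If $S\ge R_0s$, then $Y$ splits into parts $Y_\alpha$ of size at most $S_\alpha$, where

$$s\le S_\alpha\le S/2,\qquad\sum_\alpha S_\alpha^{d-1/2}\le S^{d-1/2}. \tag{3.3}$$

Each part satisfies the hypotheses with the same $P_0,W,C,s$. So we may iterate until all bounds $S_\alpha$ are below $R_0s$, and (3.3) then gives the proposition.

Pass to a normal form $P$ for $Y$, and intersect $W$ with the span of $Y-Y$. The hypotheses are preserved. For each $x\in Y$ and each nonzero rational $U\subset W$, fix the objects (3.1)–(3.2) for the objective $c_x|_U$. Lemma 3.2 applies to all of them. Below, $R$ is a large constant to be chosen last, and no constant in an $O(\cdot)$ depends on it.

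*Step 1: choosing a scale.* Attach to each $x\in Y$ a tree of subspaces with root $W$. The children of a node $U\ne0$ are the proper subspaces of $U$ of the form

$$\operatorname{span}\{v\in U\cap\mathbf Z^r\,|\,\|v\|_{x,U}<\theta\},\qquad\theta>0.$$

There are at most $\dim U$ children. Call $-\log\lambda$ a *critical value* of $x$ if $\lambda$ is a minimum of some node $U$ for $\|\cdot\|_{x,U}$. Each $x$ has at most $K_0=O(1)$ critical values. Put

$$K:=N(M_0+2N),\qquad q:=2K+2,\qquad t_l:=S\,R^{-q^l}\quad(0\le l\le K_0+1).$$

Given $R$, take $R_0$ so large that $S\ge R_0s$ implies $t_l\ge\max(s,\log(1/\kappa))$ for all $l$.

For each $x$, one of the $K_0+1$ intervals $(t_{l+1},t_l]$ contains no critical value. Split $Y$ accordingly. Fix $l$, and write $t:=t_{l+1}$ and $\bar t:=t_l$, so that $\bar t\ge Rt$.

*Step 2: fixing a chain of subspaces.* For a given $x$, put $U_0:=W$. As long as $U_j\neq0$, let $U_{j+1}$ be spanned by the integer vectors $v\in U_j$ with $\|v\|_{x,U_j}<2^{-\bar t}$. By Lemma 3.2, $U_{j+1}$ is a proper subspace of $U_j$. So it is a child of $U_j$, and the chain reaches $0$ in at most $r$ steps.

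By Step 1, all integer vectors of $U_j\setminus U_{j+1}$ have norm at least $2^{-t}$. For large $R$, (2.1) gives

$$\operatorname{dist}(v,U_{j+1})\ge2^{-t-1}\quad\text{for all integer }v\in U_j\setminus U_{j+1}, \tag{3.4}$$

in the norm $\|\cdot\|_{x,U_j}$.

Suppose that two points of $Y$ have the same $U_j$ and, for this subspace, the same integers $\lfloor2(\log e_i)/\bar t\rfloor$. Their norms then agree within a factor $2^{\bar t/2}$. A vector of norm less than $2^{-\bar t}$ for one of them has norm less than $2^{-t}$ for the other. So they have the same $U_{j+1}$.

Hence only $O((S/\bar t)^K)$ chains occur. Split according to the chain and to the optimal bases chosen for its members.

*Step 3: fixing the reduced costs approximately.* For each $j$, the $u_i$ in (3.1) are now fixed linear functions on $C$. Split according to the signs at $c_x$ of all the functions

$$u_i,\qquad u_i-2^{gt}u_{i'}\quad(g=0,1,\dots,\lceil(\log H)/t\rceil),$$

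for all $j,i,i'$. These are $O(S/t)$ linear functions on a space of dimension at most $d$. So we obtain $O((S/t)^{d-1})$ parts, which we call *cells*.

For each $j$, every nonempty subset $Y'$ of a cell has a member $\hat x$ such that

$$\beta_i(x)\le2^t\beta_i(\hat x)\quad\text{for all }x\in Y'\text{ and all }i, \tag{3.5}$$

where the $\beta_i$ refer to $U_j$. This is clear if $u=0$ on the cell. Otherwise one index $i_0$ maximizes $u_i$ throughout the cell, and

$$\beta_i=\min\Big(H,\ \frac{\gamma}{u_{i_0}}\cdot\frac{u_{i_0}}{u_i}\Big),\qquad\frac\gamma{u_{i_0}}\ge\sigma_{i_0}(x)\ge1.$$

On the cell, $u_{i_0}/u_i$ either is always at least $H$ or varies by a factor at most $2^t$. So it suffices to take $\hat x$ with the largest $\gamma/u_{i_0}$.

*Step 4: each cell splits into $O(1)$ parts of size $O(t)$.* We prove this modulo $U_j$, by induction on $j$. For $j=0$ it holds because $s\le t$.

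Let $Y'$ be a part of size $O(t)$ modulo $U_j\ne0$. For each basis $B$ of $U_j$ and each $i$, the function $x\mapsto\sigma_i(z_B(x))$ is affine and depends only on $x$ modulo $U_j$. By Lemma 2.1(b), after splitting $Y'$ into $O(1)$ parts, we may assume that all these functions have constant sign on $Y'$ and vary by a factor at most $D=2^{O(t)}$.

Take $\hat x\in Y'$ as in (3.5), and let $x\in Y'$. Write $x$ as a convex combination of vertices $z_B(x)$ of its fibre. The same combination of the points $z_B(\hat x)$ is a point $z$ of the fibre of $\hat x$, and for all $i$,

$$\sigma_i(x)/D\ \le\ \sigma_i(z)\ \le\ D\sigma_i(x)\ \le\ D2^t\beta_i(\hat x).$$

Now let $B$ be the optimal basis for $\hat x$, and put $\theta:=1/(D2^t)$. The point $(1-\theta)z_B(\hat x)+\theta z$ lies in the set $Z$ of $\hat x$. Indeed, for $i\in B$ its slack is $\theta\sigma_i(z)\le\beta_i(\hat x)$, and for $i\notin B$ we have $\beta_i(\hat x)=H$. It follows that $\theta\sigma_i(z)\le e_i(\hat x)$, and so

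$$0\le\sigma_i(x)\le D^22^te_i(\hat x)\quad\text{for all }i.$$

Thus $Y'$ has diameter $2^{O(t)}$ for $\|\cdot\|_{\hat x,U_j}$. By (3.4) and Lemma 2.1(c), it has size $O(t)$ modulo $U_{j+1}$. This completes the induction.

*Step 5: counting.* For each $l$ we have obtained $O((S/\bar t)^K(S/t)^{d-1})$ parts of size at most $S_\alpha:=C_1t$, where $C_1\ge1$ is a constant. Their contribution to $\sum_\alpha(S_\alpha/S)^{d-1/2}$ is

$$O\big((S/\bar t)^K(S/t)^{-1/2}\big)=O\big(R^{Kq^l-q^{l+1}/2}\big)=O(1/R).$$

There are $K_0+1$ values of $l$, so (3.3) holds when $R$ is large enough. $\square$

### 3.2 A bounded number of inequalities

We first encode a flag by optimal solutions for a single objective.

**Lemma 3.4.** *Let $P\subset\mathbf R^n$ be a polytope and $F_0\subset\dots\subset F_r=P_I$ a flag. There are $c\in\mathbf R^n$ and integer points $x^0,\dots,x^r$ of $P$, with $c'x^0<\dots<c'x^r$, such that for each $k$:*

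(i) *$x^0,\dots,x^k$ span the affine hull of $F_k$;*

(ii) *$x^k$ is the only minimizer of $c'x$ over $P\cap(x^k+2\mathbf Z^n)$.*

*Proof.* For $k<r$, take an affine function $g_k\ge0$ on $P_I$ that vanishes there exactly on $F_k$. For small $\varepsilon>0$, the function $\sum_k\varepsilon^{r-1-k}g_k$ is smaller at all integer points of $F_k$ than at all other integer points of $P$, for every $k$. Let $c$ be a small perturbation of its linear part that takes distinct values on $P\cap\mathbf Z^n$.

Let $x^k$ be the best integer point of $P$ outside $F_{k-1}$, where $F_{-1}:=\emptyset$. Then $x^k\in F_k\setminus F_{k-1}$, which gives (i) and the order of the values. A better point $y$ of $P\cap(x^k+2\mathbf Z^n)$ would give an integer point $(x^k+y)/2$ better than $x^k$. This midpoint lies outside the face $F_{k-1}$, since $x^k$ does. That contradicts the choice of $x^k$. $\square$

**Proposition 3.5.** *Let $P_0\subset\mathbf R^n$ be a rational polytope with $M_0$ inequalities, contained in a cube of side $2^L$. Then its integer hull has $O(L^{n-1})$ flags.*

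*Proof.* The set $P_0\cap\mathbf Z^n$ has size $O(L)$. By Lemma 2.2 we may replace $P_0$ by a normal form $P$ with full-dimensional integer hull and $H=2^{O(L)}$. This may lower the dimension, which we still call $n$. The cases $n\le1$ are trivial, so let $n\ge2$.

Identify each flag with a tuple $(x^0,\dots,x^n)$ given by Lemma 3.4. Losing a constant factor, we count only tuples with prescribed residues modulo 2.

*Step 1: a box for each flag.* Apply Lemma 3.2 with $x=x^n$ and $U=\mathbf R^n$. All the $x^j$ lie in $Z$, so $\sigma_i(x^j)\le e_i$. Choose $n$ of the forms $\ell_i/e_i$ with the largest determinant in absolute value. By Cramer's rule, they alone give the norm (3.2) up to a factor $n$. Losing a constant factor, assume that their indices are $1,\dots,n$ for all flags.

Let $o$ be the point where $\sigma_1=\dots=\sigma_n=0$. For $\tau\in\mathbf R^n$ put

$$\|v\|_\tau:=\max_{i\le n}2^{-\tau_i}|\ell_i(v)|,$$

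and let $\lambda_1(\tau)\le\dots\le\lambda_n(\tau)$ be the minima of $\mathbf Z^n$ for this norm. For $\tau_i=\log e_i$ we have $\|x^j-o\|_\tau\le1$ and $\lambda_n(\tau)\ge\kappa/n$. Adding the same number to all $\tau_i$, we attach to each flag a vector $\tau$ with

$$\lambda_n(\tau)=1,\qquad\|x^j-o\|_\tau=O(1),\qquad|\tau_i-\tau_1|=O(L). \tag{3.6}$$

Its *shape* is the vector $(\tau_i-\tau_1)_{i\ge2}\in\mathbf R^{n-1}$. Let $s_k$ be the least power of two that is at least $\max(1,-\log\lambda_{n+1-k}(\tau))$. Then $1=s_1\le\dots\le s_n$. Write $S:=s_n$.

*Step 2: grouping the boxes.* The function $\delta:=\log(\lambda_n/\lambda_1)$ depends only on the shape, and is 2-Lipschitz for the maximum norm. It is $O(L)$ at the origin, since the $\ell_i$ are integral and bounded by $H$. Thus $S=O(L)$.

For each power of two $S$, tile $\mathbf R^{n-1}$ by cubes of side $S/16$. Keep those that contain the shape of a flag with $s_n=S$. If $S\ge2$, then $S/4\le\delta\le2S$ on such a cube. So each point lies in $O(1)$ kept cubes, over all $S$. All kept cubes lie within distance $O(L)$ of the origin. Comparing volumes gives

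$$\sum_{\text{kept cubes}}S^{n-1}=O(L^{n-1}). \tag{3.7}$$

We shall prove that *a given cube and a given sequence $(s_1,\dots,s_n)$ account for $O(S^{n-3/2})$ flags.* There are at most $(1+\log S)^n=O(S^{1/2})$ sequences with $s_n=S$, so (3.7) will finish the proof. Fix the cube and the sequence.

*Step 3: quotient norms.* Call $k<n$ a *jump* if $s_{k+1}\ge16n\,s_k$. For such $k$ and a given flag, let $W_k$ be spanned by the integer vectors with $\|v\|_\tau\le2^{-s_{k+1}/2}$. Since $\lambda_{n-k}<2^{-s_{k+1}/2}$ and $\lambda_{n-k+1}\ge2^{-s_k}$, we have $\dim W_k=n-k$. Also call $n$ a jump, with $W_n:=0$. The spaces $W_k$ grow as $k$ decreases.

Let $|\cdot|_k$ be the quotient norm of $\|\cdot\|_\tau$ on $\mathbf R^n/W_k$. For this norm, the image of $\mathbf Z^n$ has

$$\text{first minimum}\ \ge2^{-s_k-1},\qquad\text{last minimum}\ \in[1/2,1]. \tag{3.8}$$

This is clear for $k=n$. For $k<n$ the first bound is (2.1), and the upper bound on the last minimum follows from $\lambda_n=1$. For the lower bound, take $k$ independent lattice vectors of norm at most $\mu$ in the quotient. By (2.1) they lift to integer vectors of norm at most $2\mu$. Together with the shorter generators of $W_k$ they span $\mathbf R^n$, so $2\mu\ge1$.

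Let $g_1,\dots,g_n$ be the basis dual to $\ell_1,\dots,\ell_n$. The unit ball of $|\cdot|_k$ is the image of $\sum_i[-1,1]\,2^{\tau_i}g_i$. Choose a set $J_k$ of $k$ indices such that the images of the $2^{\tau_i}g_i$, $i\in J_k$, span the largest volume. By Cramer's rule,

$$|v|_k\ \le\ \max_{i\in J_k}2^{-\tau_i}|v_i|\ \le\ n|v|_k\quad\text{for }v\equiv\sum_{i\in J_k}v_ig_i\pmod{W_k}. \tag{3.9}$$

Losing a constant factor, assume that the sets $J_k$ are the same for all flags.

We record two consequences for a family of flags with a common $W_k$. Suppose that the $k-1$ differences between one $\tau_i$, $i\in J_k$, and the others vary by $O(s_k)$ in the family. Then:

(A) *The $\tau_i$, $i\in J_k$, themselves vary by $O(s_k)$.* Indeed, a common shift of these numbers rescales the middle norm in (3.9), whereas its last minimum stays in $[1/2,n]$ by (3.8).

(B) *The tuples form a set of size $O(s_k)$ modulo $W_k^{n+1}$.* Indeed, by (A) and (3.9) the norms $|\cdot|_k$ agree within a factor $2^{O(s_k)}$. Fix one of them. By (3.6), $|x^j-o|_k\le2^{O(s_k)}$ for all tuples. Now use (3.8) and Lemma 2.1(c), with $W$ the whole space and $W'=W_k^{n+1}$.

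*Step 4: descending through the jumps.* For a jump $k$, call a family of flags a *$k$-group* if $W_k$ is common to them, the $\tau_i$, $i\in J_k$, vary by $O(s_k)$, and the tuples form a set of size $O(s_k)$. By (A) and (B), all the flags under consideration form one $n$-group.

Let $k<k'$ be consecutive jumps, so that $s_{k'}=O(s_{k+1})$. We split a $k'$-group into $k$-groups in three stages.

First, split it into $O(1)$ parts in which the $\tau_i$, $i\in J_{k'}$, vary by at most $s_{k+1}/8$. In one part, the norms $|\cdot|_{k'}$ agree within a factor $n2^{s_{k+1}/8}$. So the generators $v$ of $W_k$ for one flag satisfy, for any other flag,

$$|v|_k\le|v|_{k'}\le n2^{-3s_{k+1}/8}<2^{-s_k-1}.$$

By (3.8) they lie in the space $W_k$ of that flag. Hence $W_k$ is common to the part. The norms $|\cdot|_k$ then agree within the same factor. By (3.9) applied to the $g_i$, the $\tau_i$, $i\in J_k$, vary by $O(s_{k+1})$.

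Second, prescribe their $k-1$ differences to within $s_k$. This gives

$$O\big((s_{k+1}/s_k)^{k-1}\big)$$

parts to which (A) and (B) apply.

Third, apply Proposition 3.3 to each part. Take the polytope $P^{n+1}$ and the affine lattice of tuples with the prescribed residues, identified with $\mathbf Z^{n(n+1)}$. Take $W=W_k^{n+1}$, and let $C$ consist of the forms

$$(v^0,\dots,v^n)\mapsto c'v^0+\dots+c'v^n,\qquad c\in\mathbf R^n.$$

On $W$ these forms make up a space of dimension $d=n-k$. The optimality hypothesis holds by Lemma 3.4(ii). The tuples have size $O(s_{k+1})$, and size $O(s_k)$ modulo $W$. So each part splits into

$$O\big((s_{k+1}/s_k)^{n-k-1/2}\big)$$

$k$-groups.

Altogether a $k'$-group splits into $O((s_{k+1}/s_k)^{n-3/2})$ $k$-groups. Multiplying over the jumps, we obtain $O(S^{n-3/2})$ groups for the smallest jump $k$. For that jump $s_k=O(s_1)=O(1)$, so each group contains $O(1)$ tuples. This proves the claim of Step 2. $\square$

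### 3.3 Proof of Theorem 3.1

(a) We may assume that $r:=\dim\Omega_I\ge2$. Consider the pulling triangulation of the boundary of $\Omega_I$. By the Dehn–Sommerville equations [18, Chapter 8], its number of maximal simplices is a fixed linear combination of its numbers of simplices with $0,1,\dots,\lfloor r/2\rfloor$ vertices. So it suffices to count the simplices with at most $\nu$ vertices.

Triangulate $\Omega$ into $O(m^\nu)$ rational simplices. Form the convex hull of every $\nu$ of them, repetitions allowed. This gives $O(m^{\nu^2})$ polytopes $P_0\subset\Omega$. Each has $O(1)$ vertices and is therefore described by $O(1)$ inequalities.

Let $\{v(G_1),\dots,v(G_j)\}$, $j\le\nu$, be a simplex to be counted, where $G_1\subset\dots\subset G_j$ are faces of $\Omega_I$. Its vertices lie in some $P_0$. The sets $G_i\cap(P_0)_I$ form a chain of faces of $(P_0)_I$, and $v(G_i\cap(P_0)_I)=v(G_i)$. So the simplex is determined by $P_0$ and a chain of faces of $(P_0)_I$. By Proposition 3.5 there are $O(L^{n-1})$ such chains for each $P_0$.

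(b) Intersect $\Omega$ with a cube so large that every face of $\Omega_I$ is affinely spanned by its integer points in the cube. This does not decrease $\chi(\Omega_I)$, and adds to $A$ only $2n$ rows with entries $0,\pm1$. So assume that $\Omega$ is bounded.

We use the proximity theorem of Cook, Gerards, Schrijver and Tardos [17, Theorem 17.2]. It states that if all subdeterminants of $A$ are at most $D$ in absolute value, and the integer program has an optimal solution, then every optimal solution of the linear program is within $nD$ of an integer optimal solution, in the maximum norm. Here $D=2^{O(L)}$.

Given a flag of $\Omega_I$, take $c,x^0,\dots,x^r$ from Lemma 3.4, and a vertex $v$ of $\Omega$ minimizing $c'x$. Apply the proximity theorem after the substitution $x=x^k+2z$. It gives $\|x^k-v\|_\infty\le2nD$ for all $k$.

Let $\Omega_v$ be the part of $\Omega$ within this distance of $v$. Intersecting the flag with $(\Omega_v)_I$ gives a chain of faces with the same affine hulls, and this chain determines the flag. There are $O(m^\nu)$ vertices $v$, and (a) applies to each $\Omega_v$. $\square$

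## 4 Lower bounds

Part (a) of the next theorem uses the construction of Bárány, Howe and Lovász [3]. We include the argument because we need it for faces of every dimension and for cones.

**Theorem 4.1.** *For each $n\ge2$ there is $\eta>0$ such that the following hold.*

(a) *For all large $L$ there is a translated simplicial cone $\Omega$, with $m=n$ and integer data bounded by $2^L$, such that $\Omega_I$ has at least $\eta L^{n-1}$ bounded faces of each dimension $0,\dots,n-1$.*

(b) *Let $n\ge4$, $j:=\lceil\log\nu\rceil$ and $k:=\nu-1-\lfloor j/2\rfloor$. For all large $m$ there is a polytope $\Omega$, with at most $m$ inequalities and integer data bounded by $m^{O(1)}$, such that $\Omega_I$ has at least $\eta\,m^{k\nu}$ facets.*

*Proof.* (a) Embed the ring of integers of a totally real field of degree $n$ as a lattice in $\mathbf R^n$. Let $X$ be the set of its points with positive coordinates. The product of the coordinates of such a point is at least 1.

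The set of all $w$ with $w'x\ge1$ on $X$ is closed and convex, and contains $(1,\dots,1)$. By Dirichlet's unit theorem, for each $i$ there is a unit in $X$ whose coordinates other than the $i$-th are less than 1. Its powers show that every such $w$ has $w_i>0$. So the set has an extreme point $w$. Only finitely many $x\in X$ satisfy $w'x\le2$, so extremality forces $w'x=1$ for $n$ independent points of $X$. Thus $\operatorname{conv}X$ has a bounded facet $G$.

Multiplication by a unit in $X$ is a linear map that permutes $X$. Distinct units send a face of $G$ to distinct faces, as one sees from the centroid of its vertices. By Dirichlet's theorem again, at least a constant times $L^{n-1}$ of these units send $G$ into $[0,2^L]^n$, and hence into $[2^{-nL},2^L]^n$.

Choose an apex within $2^{-3nL}$ of the origin, and $n$ generators within $2^{-3nL}$ of the coordinate vectors. Take them with positive coordinates, and rational with $O(L)$ bits in a basis of the lattice. For large $L$, the resulting cone contains $[2^{-nL},2^L]^n$, and all its lattice points lie in $X$. So all the faces just counted are faces of its integer hull. Rescaling $L$ gives (a).

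(b) We use a deformed product in the sense of Amenta and Ziegler [1], with a shadow inscribed in a parabola; compare [2]. Let $p\ge4$ be even. For each $i\ge0$, with $N:=p^i$, we construct a polytope

$$Q_i=\operatorname{conv}\{q_0,\dots,q_N\}\subset\mathbf R^{2i+1}$$

described by $ip+2$ inequalities, and linear functions $\varphi,\psi$ with $\varphi(q_t)=t$ and $\psi(q_t)=t^2$. Start with $Q_0=[0,1]$.

For $t\in[0,N]$, let $u_1(t),\dots,u_p(t)$ be the numbers

$$t,\quad2N-t,\quad2N+t,\quad4N-t,\quad\dots,\quad pN-t.$$

The points $\pi_a(t):=(u_a(t),\,u_a(t)^2-t^2)$ depend affinely on $t$. For $0<t<N$ they are the vertices of a convex $p$-gon $\Pi(t)$. The line through two cyclically consecutive vertices has the equation

$$v=(u_a+u_{a'})\,u-(u_au_{a'}+t^2).$$

Since $t$ has opposite signs in $u_a$ and $u_{a'}$, the first bracket is constant and the second is affine in $t$. So $\Pi(t)$ is described by $p$ inequalities that are linear in $(u,v,t)$. By continuity this remains true for $t=0$ and $t=N$. Put

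$$Q_{i+1}:=\{(x,u,v)\,|\,x\in Q_i,\ (u,v)\in\Pi(\varphi(x))\}.$$

This is the convex hull of the points $(q_t,\pi_a(t))$. Each integer $u\in[0,pN]$ occurs at exactly one such point, since $t$ must be the distance from $u$ to $2N\mathbf Z$. The new functions are $u$ and $\psi+v$.

Now let $Q:=Q_k$ and $N:=p^k$. Consider the affine space, of dimension $2\nu$,

$$E:=\{(f,h,g)\in\mathbf R^\nu\times\mathbf R^\nu\times\mathbf R\,|\,h_1+\dots+h_\nu=1\}.$$

For $i=1,\dots,\nu$ define $\iota_i:Q\to E$ by $\iota_i(x):=(\varphi(x)\mathbf e_i,\mathbf e_i,\psi(x))$, where $\mathbf e_i$ is the $i$-th unit vector. For $\theta\in\{0,\dots,N-1\}^\nu$, the function

$$g-\sum_i\big((2\theta_i+1)f_i-\theta_i(\theta_i+1)h_i\big)$$

takes the value $(t-\theta_i)(t-\theta_i-1)$ at $\iota_i(q_t)$. It vanishes at $2\nu$ affinely independent points $\iota_i(q_t)$ and is positive at all the others. So the convex hull of these points has at least $N^\nu$ simplicial facets. These facets survive any perturbation that preserves the signs of the nonzero affine determinants of the points.

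It remains to realize such a perturbation as an integer hull. Let $w_i\in\{0,1\}^j$ be the binary expansion of $i-1$. The affine map $w:=\sum_ih_iw_i$ from $E$ to $\mathbf R^j$ is onto. Complete it to rational affine coordinates $(w,y)$, with $y\in\mathbf R^{2\nu-j}$.

Since $2\nu-j\ge2k+1$, we may add $\varepsilon(x,0)$ to the $y$-coordinates of $\iota_i(x)$. For all but $O(1)$ values of $\varepsilon$, all the $\iota_i$ become injective. Some such $\varepsilon>0$, with $1/\varepsilon$ an integer bounded by $p^{O(1)}$, preserves the signs of the nonzero determinants. Rescale $y$ so that all the points $\iota_i(q_t)$ are integral.

Each $\iota_i(Q)$ is now an integral polytope in the space $w=w_i$, described there by $O(p)$ inequalities. Define $\Omega$ by the following constraints.

- $w\in[0,1]^j$, and $y$ lies in a box containing all the copies.
- For each $i$, the inequalities of $\iota_i(Q)$, relaxed by $T\|w-w_i\|_1$. Here $T=p^{O(1)}$ is large enough to make them redundant at the other points of $\{0,1\}^j$.
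- $\|w-\bar w\|_1\ge1$ for each unused $\bar w\in\{0,1\}^j$.

These constraints are linear on $[0,1]^j$, and $\Omega_I=\operatorname{conv}\bigcup_i\iota_i(Q)$. There are $O(p)$ inequalities, with data bounded by $p^{O(1)}$, and at least $p^{k\nu}$ facets. Take $p$ proportional to $m$. For odd $n$, take the product with $[0,1]$. $\square$

One more inequality turns the cone in (a) into a simplex of diameter $2^{O(L)}$ whose integer hull keeps the faces counted. So the exponent of $L$ is optimal in both parts of Theorem 3.1. In (b) we have $L=O(\log m)$ and $k\nu=n^2/4-O(n\log n)$. We do not determine the exact exponent of $m$, nor do we claim that the two factors in Theorem 3.1 are attained simultaneously.

## 5 The link with Gomory relaxations and Barvinok's formula

Consider an integer program with constraints $A_Bx_B+A_Nx_N=b$, $x\ge0$, where the data are integral, $A_B\in\mathbf Z^{m\times m}$ is nonsingular, and there are $p\ge2$ nonbasic variables. Its Gomory relaxation [11] drops the constraint $x_B\ge0$. After eliminating $x_B$, it is a linear optimization problem over the *corner polyhedron*

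$$K:=\operatorname{conv}\{x_N\in\mathbf N^p\,|\,b-A_Nx_N\in A_B\mathbf Z^m\}.$$

The associated group has order $|\det A_B|$.

**Corollary 5.1.** *Fix $p\ge2$ and let $\Delta\ge2$. If the group has order at most $\Delta$, then $K$ has $O(\log^{p-1}\Delta)$ faces. As $\Delta\to\infty$, this order is attained for the faces of each dimension $0,\dots,p-1$.*

*Proof.* If $K\ne\emptyset$, the integer solutions of the congruence form a coset $u+G\mathbf Z^p$ of a lattice of index at most $\Delta$. Take $G$ in Hermite normal form, so that its entries are bounded by $\Delta$. Then $K$ is affinely isomorphic to the integer hull of $\{z\,|\,u+Gz\ge0\}$, and Theorem 3.1(b) applies. Conversely, the slack variables identify the integer hull in Theorem 4.1(a) with a corner polyhedron whose group has order $2^{O(L)}$. $\square$

We return to the bound (1.3). Cancellation is easily avoided by starting from $\Omega_I$ instead of $\Omega$, and Theorem 3.1 bounds the cost of doing so.

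**Corollary 5.2.** *Fix $n\ge2$. Let $\Omega$ be a rational polytope with $m$ inequalities, contained in a cube of side $2^L$, and suppose that $\Omega_I$ is full-dimensional. Put $\Phi:=m^{\nu^2}L^{n-1}$.*

(a) *All faces of $\Omega_I$ can be listed in time $O(\Phi)$ times a polynomial in the input size whose degree does not depend on $n$.*

(b) *There are $O(\Phi)$ simplicial cones, with generators of $O(L)$ bits, whose signed decompositions into unimodular cones give a formula (1.2) such that $\rho^*(c)=p^*(c)$ whenever no $c'b_{ik}$ vanishes.*

*Proof.* (a) We use gift wrapping. Integer programs in $n$ variables are solvable in polynomial time with a degree independent of $n$ [14]. A facet can be found with polynomially many optimizations [12, Chapter 6], and repeating this inside the facet gives a first flag.

Any two flags are connected by changes of one face at a time. So it suffices to find, for a flag and $0\le k<n$, the other $k$-face between $F_{k-1}$ and $F_{k+1}$, where $F_{-1}=\emptyset$. Take affine functions $\alpha,\beta$ with integer coefficients as follows. The function $\alpha$ vanishes on $F_k$ and is positive on $F_{k+1}\setminus F_k$. The function $\beta$ vanishes on $F_{k-1}$ and is positive on $F_k\setminus F_{k-1}$. Minimize $\beta/\alpha$ over the integer points of $\Omega\cap\operatorname{aff}F_{k+1}$ with $\alpha\ge1$, by binary search. A minimizer and $F_{k-1}$ span the required face. By Theorem 3.1(a), the search visits $O(\Phi)$ flags.

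(b) Triangulate the normal cone at each vertex $v$ of $\Omega_I$ by pulling. This gives $O(\Phi)$ simplicial cones in total. Their generators are facet normals of $\Omega_I$, which have $O(L)$ bits.

Decompose these cones into unimodular cones, with signs and modulo cones of lower dimension, and take polars. This writes each tangent cone as a signed sum of unimodular cones with apex $v$, modulo cones that contain a line. The latter contribute nothing to the generating function. Brion's formula [5, Sections 3 and 4] therefore gives (1.2) with every $a_i$ a vertex of $\Omega_I$. Hence $\rho^*(c)\le\max_ic'a_i\le p^*(c)$, and (1.3) is the reverse inequality. $\square$

Finally, some growth of order $L^{n-1}$ is unavoidable in (b). Each term in (1.3) has at most $2^n$ linear pieces, and $p^*$ has one piece for each vertex of $\Omega_I$. By Theorem 4.1(a), there are therefore simplices for which every formula that is exact for all generic $c$ has at least a constant times $L^{n-1}$ terms.
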